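# Preference-based Learning with Best-of-$K$ Regret: A Second Benefit of Multiple Options

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual preference learning in which the learner shows at most $K$ actions, observes the top $m$ places of a Plackett–Luce ranking, and is charged only for the best action shown. Lee, Yi and Oh (2025) attribute the benefit of large $K$ to the information in a long ranking. A long list can also hedge against estimation error, and we determine the size of both effects. Suppose that rewards are linear in $d$ features, the parameter has norm at most $B$, and the actions of each context have affine dimension at most $q$, where $2\le q\le d$. For $T\ge\max\{d^4,2^{10}\}$ rounds, the minimax regret is

$$K^{-\frac{2}{q-1}}\sqrt{\frac{qdT\log T}{m}},$$

up to absolute constant factors and an additive $O(Bd^3\log^3(BmT))$. With full rankings, the gain from $K$ options is therefore $K^{1/2+2/(q-1)}$, and part of this gain survives when only the winner is reported. We also show that the greedy rule proposed earlier for this regret can fill all $K$ slots and gain nothing from them.

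## 1 Introduction

In *preference-based reinforcement learning* (PbRL), a learner improves its decisions from comparisons instead of numerical rewards. Most of the theory concerns pairs. Lee, Yi and Oh [1] ask what is gained when a labeler ranks up to $K$ actions under the Plackett–Luce (PL) model. Their bounds improve by a factor $\sqrt K$ when the algorithm fills every slot.

Their Appendix G.1 carries this idea to cumulative regret with arbitrary contexts. There the learner pays the gap between the best available action and the *best action it showed*. This criterion suits a system that displays several drafts and needs only one to be good.

Their analysis bounds the regret of the list by that of one member, so the other options serve only as sources of information. But a list can also contain a nearly optimal action for each parameter value that is still plausible. The two uses compete for the same slots. Moreover, a long ranking need not be informative, since its actions may be copies of one another. This raises the following question:

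> *How much of the benefit of $K$ options comes from what the ranking reveals, how much comes from hedging, and can one learner collect both on every action set?*

We show that the two benefits multiply. Observing $m$ places divides the regret by $\sqrt m$. Showing $K$ options divides it by a further $K^{2/(q-1)}$, where $q$ is the dimension of the actions within one context. This dimension may be far smaller than $d$.

**Table 1.** Regret bounds for linear preference bandits. $S_t$ is the set shown in round $t$. Average regret is at least best-shown regret. The tilde hides logarithms and polynomial factors in $B$; the first two rows treat $B$ as a constant.

| | List size | Feedback | Regret | Result |
|---|---|---|---|---|
| Saha [3] | $K$ | winner | average | $\tilde\Theta(\sqrt{dT})$ for polynomially many actions |
| Bengs et al. [4] | 2 | winner | best shown | $O(d\sqrt T\log T)$ and $\Omega(\sqrt{dT})$ |
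| Ben Yahmed et al. [5] | 2 | winner | average | $\tilde O(d\sqrt T+e^{2B}d^3)$ |
| Lee et al. [1] | $K^2\lesssim Bd$ | full | best shown | $\tilde O\big(d\sqrt{\sum_t 1/\lvert S_t\rvert}+e^{6B}d^2\big)$ (see Proposition 1) |
| **Theorem 1** | any $K$ | top $m$ | best shown | $O\big(K^{-\frac2{q-1}}\sqrt{qdT\log T/m}+Bd^3\log^3(BmT)\big)$ |
| **Theorem 2** | any $K$ | top $m$ | best shown | $\Omega\big(K^{-\frac2{q-1}}\sqrt{qdT\log T/m}\big)$ |

The paper makes three contributions.

- **Both benefits at once.** Our algorithm, Peel-and-Hedge, obtains both gains on arbitrary finite action sets. Its guarantee depends on the budget $K$, whatever list sizes it actually selects. The leading term does not involve $B$.
- **Lower bound.** We match the leading term up to an absolute constant, simultaneously in $K,m,q,d$ and $T$, including the logarithm.
- **Uncertainty alone is insufficient.** On action sets with repeated features, the regret-minimization rule of [1] has regret $\Omega(d\sqrt{T\log T})$ for every $K$. Hence even the $\sqrt K$ gain in regret requires a different rule.

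## 2 Related Works

**Dueling bandits and subset feedback.** For $K=2$, our criterion is a utility version of the *weak regret* of Yue et al. [2]. Bengs et al. [4] study it with linear contexts. Ben Yahmed et al. [5] treat pairs with general reward classes and confine the exponential dependence on $B$ to a lower-order term.

El Mesaoudi-Paul et al. [6] formulate contextual PL preselection with a regret that vanishes when the list contains the best action. Saha [3] shows that larger lists do not reduce *average* regret under winner feedback. Saha and Gopalan [7] quantify the value of top-$m$ feedback without features. Gollapudi et al. [8] study list recommendations with noiseless feedback. We know of no earlier preference-bandit bound with the hedging factor above.

**Approximating an action set.** The exponent $2/(q-1)$ is classical in the approximation of convex bodies by polytopes [9]. It also governs $\varepsilon$-kernels [11] and regret-minimizing subsets of databases [12]. We use the theorem of Naszódi, Nazarov and Ryabogin [10]. These results involve no learning, and applying them directly in every round gives regret linear in $T$. Our task is to make the approximation factor multiply the optimal *learning* regret.

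**Borrowed techniques.** Breaking a ranking into disjoint pairs appears in [13]. Hellinger bounds for tempered posteriors appear in [14], and centroids of log-concave densities are used for contextual search in [15]. Combining online estimation with optimal designs follows [16]. Obtaining a factor $\sqrt{\log T}$ from features of growing scale is an idea of Li, Wang and Zhou [17].

## 3 Problem Setting and Preliminaries

**Notations.** Let $\mu(u)=1/(1+e^{-u})$. We often use that $\dot\mu\ge1/10$ on $[-2,2]$. The letters $c,C$ denote positive absolute constants whose values may change.

**Definition 1 (PL model with top-$m$ feedback).** Given rewards $r$ and a set $S$, give each $a\in S$ an independent exponential clock with rate $e^{r(a)}$. The ranking $\sigma$ lists $S$ in the order in which the clocks ring, so that

$$\mathbb P(\sigma)=\prod_{j=1}^{|S|}\frac{e^{r(\sigma_j)}}{\sum_{i\ge j}e^{r(\sigma_i)}}.$$

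*Top-$m$ feedback* consists of the first $\min\{m,|S|\}$ entries of $\sigma$.

Let $\mathcal A$ be a finite set of at least two actions, and let $\phi(x,a)\in\mathbb R^d$ be a known feature map. Different actions may have equal features.

**Assumption 1.** The reward is $\phi(x,a)^\top\theta^\star$, where $\|\phi(x,a)\|_2\le1$ and $\theta^\star\in\Theta=\{\theta:\|\theta\|_2\le B\}$ with $B\ge1$. For each $x$, the set $\{\phi(x,a):a\in\mathcal A\}$ has affine dimension at most $q$, where $2\le q\le d$.

Taking $q=d$ imposes no restriction. We exclude $q=1$ because showing the two extreme actions then gives zero regret.

Fix $K\ge2$ and $1\le m\le K$. In round $t$, an adversary chooses a context $x_t$, possibly using $\theta^\star$ and the past. The learner shows an *assortment* $S_t\subseteq\mathcal A$ with $2\le|S_t|\le K$ and receives top-$m$ feedback. Write $\phi_t(a)=\phi(x_t,a)$ and $r_t(a)=\phi_t(a)^\top\theta^\star$. The regret is

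$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_{a\in\mathcal A}r_t(a)-\max_{a\in S_t}r_t(a)\Big).$$

The case $m=K$, $q=d$ is the setting of [1, Appendix G.1].

### 3.1 Rank-Breaking into Disjoint Blocks

Our learner partitions $S_t$ into *blocks* of one or two actions. Order the blocks by their first appearance in the ranking. We *retain* the first $\ell=\lceil m/2\rceil$ blocks, or all of them if there are fewer. The $j$-th block first appears by position $2j-1$. Top-$m$ feedback therefore identifies the retained blocks and the winner within each.

**Lemma 1.** The order of the blocks is a PL ranking with weights $\sum_{a\in G}e^{r_t(a)}$. Given this order, the winners within blocks are independent, and $a$ wins the pair $\{a,b\}$ with probability $\mu(r_t(a)-r_t(b))$.

*Proof.* The minimum of independent exponential variables is exponential with the summed rate, and it is independent of the index attaining it. Different blocks use different clocks. ∎

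### 3.2 Online Parameter Estimation

For every retained pair, record $z=\phi_t(\text{winner})-\phi_t(\text{loser})$. Define

$$p_t(\theta)\ \propto\ \mathbf 1\{\theta\in\Theta\}\prod_{z\text{ recorded before round }t}\mu(z^\top\theta)^{1/2},\qquad \hat\theta_t=\mathbb E_{\theta\sim p_t}[\theta],$$

and let $\hat r_t(a)=\phi_t(a)^\top\hat\theta_t$. The density $p_t$ is log-concave. We use the parameters

$$\Gamma=d\log(32BmT)+\log T+2,\qquad \tau=(1600\,\Gamma)^{-2},\qquad \varepsilon=\sqrt{\frac{q\Gamma}{mT}},\qquad k=\lceil K/4\rceil .$$

## 4 Peel-and-Hedge

We drop the round index when it is clear. The *width* of a set of actions $A$ in direction $\delta$ is

$$w_A(\delta)=\max_{a,b\in A}(\phi(a)-\phi(b))^\top\delta,\qquad w_\emptyset(\delta)=0.$$

**Hedging.** One small subset can protect against estimation errors of all sizes.

**Lemma 2 (Hedge).** Let $A$ be a nonempty finite set of actions whose features have affine dimension at most $q$. Let $\bar a$ maximize $\phi(a)^\top\hat\theta$ on $A$, and let $n\ge0$ be an integer. There is a set $H\subseteq A$ with $|H|\le n$ such that, for every $\theta\in\mathbb R^d$ and $w=w_A(\theta-\hat\theta)$,

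$$\max_{a\in A}\phi(a)^\top\theta-\max_{a\in H\cup\{\bar a\}}\phi(a)^\top\theta\le\min\Big\{w,\ C(n+1)^{-\frac2{q-1}}\Big(\varepsilon+\frac{w^2}{\varepsilon}\Big)\Big\}.$$

We call this set $\mathrm{Hedge}(A,n)$.

**Peeling.** To exploit a long ranking, we need many disjoint pairs that all measure the error $w$. Such pairs may not exist, because a few unusual actions may determine the width. We therefore draw pairs one at a time, remove them, and hedge only what remains. Removed actions are shown, so they need no hedge. Every pair was drawn from a superset of the remainder, so it measures a width at least as large.

A pair is drawn using an *optimal design* for $(A,\bar a)$. This is a distribution $\pi$ on $A$ such that, for all $\delta$,

$$\max_{a\in A}\big((\phi(a)-\phi(\bar a))^\top\delta\big)^2\le q\,\mathbb E_{b\sim\pi}\big((\phi(b)-\phi(\bar a))^\top\delta\big)^2. \tag{1}$$

It exists by Lemma B.2.

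**Algorithm 1 (Peel-and-Hedge).** In round $t$:

1. **Warm-up test.** If some pair $a,b$ has $\mathrm{Var}_{\theta\sim p_t}\,\mu\big((\phi(a)-\phi(b))^\top\theta\big)\ge\tau$, let $S_t$ be the single block $\{a,b\}$ and go to step 5.
2. **Split.** Let $a_1$ maximize $\hat r$. Set $A_1=\{a:\hat r(a)\ge\hat r(a_1)-1\}$ and $F_1=\mathcal A\setminus A_1$.
3. **Peel.** For $i=1,\dots,k$, while $A_i\neq\emptyset$, let $a_i$ maximize $\hat r$ on $A_i$ and toss a fair coin.
   - On heads, draw $b_i$ from an optimal design for $(A_i,a_i)$.
   - On tails, draw $y_i$ uniformly from $[-2B,B]$. Let $b_i$ minimize $\hat r$ on $\{b\in F_i:\hat r(b)\ge y_i\}$, and call it a *probe*. If this set is empty, put $b_i=a_i$.

   Add the block $G_i=\{a_i,b_i\}$. Set $A_{i+1}=A_i\setminus G_i$ and $F_{i+1}=F_i\setminus G_i$. If the loop ends early, all later $A_i$ are empty.
4. **Hedge.** If $A_k\ne\emptyset$, add each action of $\mathrm{Hedge}(A_k,K-2k)$ not yet selected, as a singleton block.
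5. Show $S_t$ and record the retained pairs.

Ties are broken by a fixed order. Since $2k\le K$, at most $K$ actions are selected. If only one is selected, add any second action and discard the feedback. This padding cannot increase regret and does not affect the estimator, so the analysis ignores it.

## 5 Main Results

### 5.1 Regret of Peel-and-Hedge

**Theorem 1 (Upper bound).** Under Assumption 1, for all $T\ge2$, $K\ge2$ and $1\le m\le K$, Algorithm 1 satisfies

$$\mathbb E[\mathrm{Reg}_T]\le C\,K^{-\frac2{q-1}}\sqrt{\frac{qdT\log T}{m}}+C\,Bd^3\log^3(BmT).$$

**Discussion of Theorem 1.** With full rankings, the leading term decays as $K^{-1/2-2/(q-1)}$. For $q\le4$, hedging contributes more than the information in the ranking. At $q=5$, the dimension of the synthetic experiments in [1], the two contribute equally and the decay is $1/K$. When $q\ge1+\log K$, the hedging factor is constant, and the gain $\sqrt m$ still holds on every action set.

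With winner feedback, the leading term decays as $K^{-2/(q-1)}$. This contrasts with average regret, for which longer lists do not help [3].

**Proof sketch of Theorem 1.** The full proof is in Appendix A.

**1) Estimation.** The squared prediction errors on retained pairs, truncated at 1 in each round, have expected sum $O(\Gamma)$. There are $O(\Gamma^3)$ warm-up rounds in expectation.

**2) The best action lies in $A_1$.** Let $w=w_{A_k}(\theta^\star-\hat\theta_t)$. Each peeled pair has expected squared error at least of order $w^2/q$, and is retained with probability at least of order $m/K$. Apart from a few rounds with large $w$, this gives $\sum_t w^2\lesssim q\Gamma/m$. Lemma 2 then yields the leading term.

**3) The best action lies in $F_1$.** Either a probe selects that action, or each probe has a chance to expose a constant prediction error. This chance is at least proportional to the regret, so these rounds cost $O(B\Gamma^2)$ in total.

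### 5.2 Lower Bound

**Theorem 2 (Lower bound).** Let $2\le q\le d$, $K\ge2$, $1\le m\le K$ and $T\ge\max\{d^4,2^{10}\}$. For every learner, there is an instance satisfying Assumption 1 with $B=1$ on which

$$\mathbb E[\mathrm{Reg}_T]\ge c\,K^{-\frac2{q-1}}\sqrt{\frac{qdT\log T}{m}}.$$

The contexts are fixed in advance, and $|\mathcal A|\le241^{q-1}K$.

**Discussion of Theorem 2.** The proof is in Appendix C. Together, the theorems determine how long a list must be to remove the polynomial growth of regret. Fix $d,q,B$ and let $K=\lceil T^\beta\rceil$. With full rankings, the minimax regret is polylogarithmically bounded exactly when $\beta\ge(q-1)/(q+3)$. With winner feedback, the condition is $\beta\ge(q-1)/4$.

The same construction shows that filling the list with uncertain actions does not suffice.

**Proposition 1.** Let $K,d\ge2$ and $T\ge\max\{d^4,2^{10}\}$. There is an instance with $B=1$ on which the greedy rule of [1, Appendix G.1], with full rankings and ties broken by a fixed order, always selects $|S_t|=K$ and has $\mathbb E[\mathrm{Reg}_T]\ge c\,d\sqrt{T\log T}$.

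It follows that Theorem G.1 of [1] does not hold as stated. Appendix D gives the details.

## 6 Conclusion

When only the best displayed action counts, the depth of the feedback and the length of the list give separate gains, and one learner can attain both. We determined their product up to an absolute constant.

Three limitations remain. The additive term may not be optimal in $d$. We make no claim about running time. Finally, the rate is a worst case over action sets, and it can be smaller when their cardinality is restricted.

# Appendix

## A Proof of Theorem 1

### A.1 Main Proof of Theorem 1

**Useful definitions.** Let $\mathbb E_t$ and $\mathbb P_t$ condition on the past and on $x_t$. Let $\mathrm{reg}_t$ be the regret of round $t$, let $a^\star$ be its first optimal action in a fixed order, and put $\eta=K^{-2/(q-1)}$. For a block $G=\{a,b\}$, define

$$\mathrm{err}(G)=\big(\mu(\hat r(a)-\hat r(b))-\mu(r(a)-r(b))\big)^2.$$

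This is symmetric in $a,b$ and vanishes on singletons. Set

$$D_t=\min\Big\{1,\sum_{G\text{ retained in round }t}\mathrm{err}(G)\Big\}.$$

Let $s_t(z)$ be the standard deviation of $z^\top\theta$ under $p_t$. Let $\mathcal E_t$ be the event that

$$|z^\top(\hat\theta_t-\theta^\star)|\le\tfrac18+\Gamma s_t(z)\quad\text{for all }\|z\|_2\le2.$$

Let $\mathcal T^w$ be the set of rounds in which step 1 selects a pair. A round is *regular* if $t\notin\mathcal T^w$ and $\mathcal E_t$ holds. The past and $x_t$ determine whether a round is regular and whether $a^\star\in A_1$.

**Key lemmas.**

**Lemma A.1 (Estimation).** We have $\mathbb E\sum_tD_t\le9\Gamma$ and $\mathbb E|\mathcal T^w|\le2\Gamma/\tau$. Also, $\mathbb P(\mathcal E_t)\ge1-1/T$ for each $t$.

**Lemma A.2 (Predicted and true gaps).** In a regular round, let $\hat u=\hat r(a)-\hat r(b)$ and $u=r(a)-r(b)$ for any two actions. Then:

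(i) if $|\hat u|\le2$, then $|u-\hat u|\le1/4$;

(ii) in all cases, $|u|\le1/4+5\Gamma|\hat u|$.

**Lemma A.3.** In a regular round with $a^\star\in A_1$,

$$\mathbb E_t[\mathrm{reg}_t]\le C\eta\varepsilon+Cq\Big(1+\frac{\eta}{m\varepsilon}\Big)\mathbb E_t[D_t].$$

**Lemma A.4.** In a regular round with $a^\star\in F_1$, we have $\mathbb E_t[\mathrm{reg}_t]\le CB\Gamma\,\mathbb E_t[D_t]$.

*Proof of Theorem 1.* Each round costs at most $2B$. By Lemma A.1, the expected number of rounds that are not regular is at most $2\Gamma/\tau+1\le C\Gamma^3$. Summing Lemmas A.3 and A.4 over the regular rounds gives

$$\mathbb E[\mathrm{Reg}_T]\le C\Big(\eta\varepsilon T+\frac{\eta q\Gamma}{m\varepsilon}+q\Gamma+B\Gamma^2+B\Gamma^3\Big)\le C\eta\sqrt{\frac{q\Gamma T}{m}}+CB\Gamma^3,$$

where we used the value of $\varepsilon$ and $q\le\Gamma$.

If $m\le T$ and $B\le T$, then $\Gamma\le Cd\log T$, which gives the stated leading term. Otherwise $\sqrt{T/m}\le B$, so the first term is at most $CB\Gamma$ and is absorbed by the second. In all cases $\Gamma\le Cd\log(BmT)$. ∎

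### A.2 Proofs of Lemmas for Theorem 1

#### A.2.1 Proof of Lemma 2

We first claim that there is an absolute constant $C_1$ with the following property. For every nonempty $A'\subseteq A$ and $\alpha\in(0,1/2)$, some $H'\subseteq A'$ of size at most $(C_1/\alpha)^{(q-1)/2}$ satisfies

$$\max_{a\in A'}\phi(a)^\top\theta-\max_{a\in H'}\phi(a)^\top\theta\le\alpha\,w_{A'}(\theta)\quad\text{for all }\theta. \tag{2}$$

Let $\mathcal K$ be the convex hull of $\phi(A')$. If it is a point, the claim is trivial. Otherwise, work in its affine hull and translate its centroid to the origin. This changes neither side of (2).

Lemma B.1 gives a polytope between $(1-\alpha)\mathcal K$ and $\mathcal K$. By Carathéodory's theorem, each vertex is a convex combination of at most $q+1$ points of $\phi(A')$. Let $H'$ collect the corresponding actions. Since $q\ge2$,

$$|H'|\le(q+1)e^{Cq}\alpha^{-(q-1)/2}\le(C_1/\alpha)^{(q-1)/2}.$$

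The convex hull of $\phi(H')$ contains $(1-\alpha)\mathcal K$. The left side of (2) is therefore at most $\alpha\max_{v\in\mathcal K}v^\top\theta$. This is at most $\alpha w_{A'}(\theta)$ because $0\in\mathcal K$, which proves the claim.

Now put $\alpha=16C_1(n+1)^{-2/(q-1)}$ and define the caps

$$A^{(j)}=\{a\in A:(\phi(\bar a)-\phi(a))^\top\hat\theta\le2^j\varepsilon\},\qquad j\ge0.$$

For each $j$ with $2^j\alpha<1/2$, apply the claim to $A^{(j)}$ with accuracy $2^j\alpha$. Let $H$ be the union of the resulting sets. Then

$$|H|\le(n+1)\sum_{j\ge0}(16\cdot2^j)^{-(q-1)/2}\le\frac{n+1}{4(1-2^{-1/2})}<n+1.$$

Fix $\theta$, and let $a'$ maximize $\phi(a)^\top\theta$ on $A$. We have

$$0\le(\phi(a')-\phi(\bar a))^\top\theta\le w-(\phi(\bar a)-\phi(a'))^\top\hat\theta\le w. \tag{3}$$

Thus the loss in the lemma is at most $w$.

Let $j\ge0$ be least with $w\le2^j\varepsilon$. By (3), $a'\in A^{(j)}$. Also, $w_{A^{(j)}}(\theta)\le2^j\varepsilon+w\le2^{j+1}\varepsilon$.

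- If $2^j\alpha<1/2$, then (2) bounds the loss by $2\alpha4^j\varepsilon$.
- If $2^j\alpha\ge1/2$, the loss is at most $w\le2^j\varepsilon\le2\alpha4^j\varepsilon$.

Finally, minimality of $j$ gives $4^j\varepsilon\le\max\{\varepsilon,4w^2/\varepsilon\}$. ∎

#### A.2.2 Proof of Lemma A.1

Let $U$ be the uniform distribution on $\Theta$. Define

$$W_t(\theta)=\prod_{z\text{ recorded before round }t}\Big(\frac{\mu(z^\top\theta)}{\mu(z^\top\theta^\star)}\Big)^{1/2},\qquad Z_t=\int W_t\,dU.$$

Then $Z_1=1$, and $p_t$ has density $W_t/Z_t$ with respect to $U$.

Put $\zeta=1/(32BmT)$ and $Q=(1-\zeta)\theta^\star+\zeta\Theta\subseteq\Theta$, so that $U(Q)=\zeta^d$. For $\theta\in Q$ and $\|z\|_2\le2$, we have $|z^\top(\theta-\theta^\star)|\le1/(8mT)$. At most $mT$ pairs are recorded and $\log\mu$ is 1-Lipschitz, so $W_t>1/e$ on $Q$. Hence, for $t\le T+1$,

$$Z_t\ge\int_QW_t\,dU>\zeta^d/e=Te^{1-\Gamma}. \tag{4}$$

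Condition on the past, $x_t$, the blocks of $S_t$, and which of them are retained. For a retained pair $G$ with feature difference $z_G$, write $p=\mu(z_G^\top\theta)$ and $p^\star=\mu(z_G^\top\theta^\star)$. The squared Hellinger distance satisfies

$$h_G(\theta):=1-\sqrt{pp^\star}-\sqrt{(1-p)(1-p^\star)}\ge\tfrac12(p-p^\star)^2.$$

By Lemma 1, the conditional expectation of $Z_{t+1}/Z_t$ is $1-I_t$, where

$$I_t=\mathbb E_{\theta\sim p_t}\Big[1-\prod_G(1-h_G(\theta))\Big]\ge0.$$

In particular, $\mathbb E Z_t\le1$. Jensen's inequality and (4) give

$$\mathbb E\sum_{t=1}^T I_t\le-\mathbb E\log Z_{T+1}\le\Gamma. \tag{5}$$

**Prediction errors.** Let $\chi_G(\theta)$ indicate that $z_G^\top\hat\theta_t$ lies weakly between $z_G^\top\theta$ and $z_G^\top\theta^\star$. Lemma B.3(a) gives $\mathbb E_{p_t}\chi_G\ge1/e$. Monotonicity of $\mu$ gives $h_G\ge\frac12\chi_G\,\mathrm{err}(G)$.

Put $Y=\sum_G\chi_G\,\mathrm{err}(G)$ and $y=\sum_G\mathrm{err}(G)$. If $y>0$, then $0\le Y\le y$ implies $\min\{1,Y\}\ge D_tY/y$. Therefore

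$$I_t\ge\mathbb E_{p_t}[1-e^{-Y/2}]\ge\frac{1-1/e}{2}\,\mathbb E_{p_t}\min\{1,Y\}\ge\frac{1-1/e}{2e}D_t\ge\frac{D_t}{9}.$$

The inequality $I_t\ge D_t/9$ is trivial if $y=0$. With (5), this proves the first assertion.

**Warm-up rounds.** In a warm-up round the only block is retained. Hence $I_t\ge\frac12\mathrm{Var}_{p_t}\,\mu(z_G^\top\theta)\ge\tau/2$. With (5), this proves the second assertion.

**Confidence.** By Markov's inequality, $Z_t\le T$ with probability at least $1-1/T$. On this event, (4) gives $p_t(Q)>e^{1-\Gamma}$. For each $z$ with $\|z\|_2\le2$, Lemma B.3(c) then provides a $\theta\in Q$ with $|z^\top(\theta-\hat\theta_t)|\le\Gamma s_t(z)$. Since $|z^\top(\theta-\theta^\star)|\le1/8$, the event $\mathcal E_t$ holds. ∎

#### A.2.3 Proof of Lemma A.2

By symmetry, assume $\hat u\ge0$. Let $z=\phi(a)-\phi(b)$ and $s=s_t(z)$, and let $X=z^\top\theta$ with $\theta\sim p_t$. The case $z=0$ is trivial, so assume $s>0$.

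By Lemma B.3(a) and (b),

$$\mathbb P(X\ge\hat u)\ge1/e,\qquad \mathbb P(X\le\hat u-s/4)\ge1/e-1/4.$$

The product of these lower bounds exceeds $1/25$. Let $X'$ be an independent copy of $X$. Since $t\notin\mathcal T^w$,

$$\tau>\tfrac12\mathbb E(\mu(X)-\mu(X'))^2\ge\tfrac1{25}\big(\mu(\hat u)-\mu(\hat u-s/4)\big)^2.$$

Because $\dot\mu\ge1/10$ on $[-2,2]$, the set $[\hat u-s/4,\hat u]\cap[-2,2]$ has length at most $50\sqrt\tau=1/(32\Gamma)$.

If $\hat u\le2$, this forces $s\le1/(8\Gamma)$. The event $\mathcal E_t$ then gives $|u-\hat u|\le1/4$, which proves both statements in this case.

If $\hat u>2$, the interval $[\hat u-s/4,\hat u]$ cannot contain $[0,2]$, so $s\le4\hat u$. The event $\mathcal E_t$ gives $|u|\le\hat u+1/8+4\Gamma\hat u$, which proves (ii). ∎

We record a consequence of (i). In a regular round,

$$r(a_1)-\tfrac54\le r(a)\le r(a_1)+\tfrac14\quad\text{for all }a\in A_1. \tag{6}$$

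#### A.2.4 Proof of Lemma A.3

Let $\delta=\theta^\star-\hat\theta_t$ and $w_i=w_{A_i}(\delta)$. The sets $A_i$ are nested, so Lemma A.2(i) gives $1/4\ge w_1\ge\dots\ge w_k$.

**Regret.** If $a^\star\in S_t$, the regret is zero. Otherwise $a^\star\in A_k$, and $S_t$ contains both $a_k$ and the hedge of $A_k$. We have $K-2k+1\ge(K-1)/2\ge K/4$ and $4^{2/(q-1)}\le16$. Lemma 2 therefore gives

$$\mathrm{reg}_t\le\min\{w_k,\ C\eta(\varepsilon+w_k^2/\varepsilon)\}.$$

Use the second bound when $mw_k^2\le1$ and the first otherwise. This yields

$$\mathrm{reg}_t\le C\eta\varepsilon+\Big(1+\frac{C\eta}{m\varepsilon}\Big)\min\{mw_k^2,1\}. \tag{7}$$

**Retention.** Since $a^\star\in A_1$, (6) shows that every action has reward at most $r(a_1)+1/4$. Every block contains an action of $A_1$. Thus any two block weights differ by a factor of at most $2e^{3/2}<9$.

Given the blocks, Lemma 1 shows that a block which has not yet appeared comes next with probability at least $1/(9K)$. Each block is therefore retained with probability at least

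$$1-\Big(1-\frac1{9K}\Big)^{\ell}\ge\frac{\ell}{18K}\ge\frac m{36K}.$$

At most $m$ blocks are retained, so $D_t\ge\sum_{G\text{ retained}}\min\{\mathrm{err}(G),1/m\}$. Assigning error zero to steps that are not executed, we obtain

$$\mathbb E_t[D_t]\ge\frac m{36K}\sum_{i=1}^k\mathbb E_t\min\{\mathrm{err}(G_i),1/m\}. \tag{8}$$

**Error of one pair.** Condition on the steps before $i$, and suppose $w_i>0$. With probability $1/2$, the action $b_i$ comes from the design. In that case put $X=(\phi(b_i)-\phi(a_i))^\top\delta$.

The true and predicted gaps of the pair both lie in $[-2,2]$, so $\mathrm{err}(G_i)\ge X^2/100$. By (1) and the triangle inequality, $\mathbb EX^2\ge w_i^2/(4q)$. Since $X^2\le w_i^2$,

$$\mathbb E\min\{X^2,1/m\}\ge\frac{\mathbb EX^2}{w_i^2}\min\{w_i^2,1/m\}\ge\frac1{4q}\min\{w_i^2,1/m\}.$$

Insert this into (8), and use $w_i\ge w_k$ and $k\ge K/4$:

$$\mathbb E_t[D_t]\ge\frac cq\,\mathbb E_t\min\{mw_k^2,1\}.$$

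Together with (7), this proves the lemma. ∎

#### A.2.5 Proof of Lemma A.4

Let $\Delta=r(a^\star)-r(a_1)\in[0,2B]$. Since $a_1\in S_t$,

$$\mathbb E_t[\mathrm{reg}_t]\le\Delta\,\mathbb P_t(a^\star\notin S_t). \tag{9}$$

Call $G_i$ *revealing* if $b_i$ is a probe with $r(b_i)\ge r(a_1)-1/4$. Let $R$ be the number of revealing blocks.

**Revealing blocks have constant error.** For such a block, put $\gamma=\hat r(a_1)-\hat r(a_i)\in[0,1]$. Since $b_i\in F_1$, we have $\hat r(a_i)-\hat r(b_i)>1-\gamma$. Lemma A.2(i) gives $r(a_i)\le r(a_1)-\gamma+1/4$, so $r(a_i)-r(b_i)\le1/2-\gamma$. Therefore

$$\mathrm{err}(G_i)\ge\big(\mu(1-\gamma)-\mu(\tfrac12-\gamma)\big)^2\ge1/400.$$

**Number of revealing blocks.** Let $k'=\min\{k,\lceil|A_1|/2\rceil\}$. Each step removes at most two actions of $A_1$, so the first $k'$ steps are always executed.

Suppose that $i\le k'$, $a^\star\in F_i$, the coin shows tails, and

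$$y_i\in\big[\hat r(a^\star)-\Delta/(5\Gamma),\ \hat r(a^\star)\big].$$

This interval lies in $[-2B,B]$. The probe then exists and satisfies $y_i\le\hat r(b_i)\le\hat r(a^\star)$. Lemma A.2(ii) gives $r(b_i)\ge r(a^\star)-1/4-\Delta$, so $G_i$ is revealing. Since $a^\star\notin S_t$ implies $a^\star\in F_i$,

$$\mathbb E_t[R]\ge\sum_{i\le k'}\frac{\Delta}{30B\Gamma}\,\mathbb P_t(a^\star\in F_i)\ge\frac{k'\Delta}{30B\Gamma}\,\mathbb P_t(a^\star\notin S_t). \tag{10}$$

**Retention.** The blocks are disjoint and each meets $A_1$. There are thus at most $\min\{K,|A_1|\}\le4k'$ of them.

A revealing block has weight at least $e^{r(a_1)-1/4}$. By (6), every other block has weight at most $2e^{r(a_1)+1/4}$, which is less than four times this lower bound. Given the blocks, the first one to appear is therefore revealing with probability at least $R/(16k')$.

The first block is always retained, so $\mathbb E_t[D_t]\ge\mathbb E_t[R]/(6400k')$. Combining this with (9) and (10) proves the lemma. ∎

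## B Technical Lemmas

**Lemma B.1 (Naszódi, Nazarov and Ryabogin [10]).** Let $\mathcal K\subset\mathbb R^p$ be a convex body with centroid at the origin, and let $\alpha\in(0,1/2)$. There is a polytope $P$ with at most $e^{Cp}\alpha^{-(p-1)/2}$ vertices such that $(1-\alpha)\mathcal K\subseteq P\subseteq\mathcal K$.

**Lemma B.2 (Kiefer and Wolfowitz [19]).** If a finite set $V$ spans $\mathbb R^p$, there is a distribution $\pi$ on $V$ such that $\Sigma=\mathbb E_\pi[vv^\top]$ is invertible and $\max_{v\in V}v^\top\Sigma^{-1}v=p$.

To obtain (1), apply this in the span of the vectors $\phi(a)-\phi(\bar a)$ and use Cauchy–Schwarz. If the span is $\{0\}$, any distribution works.

**Lemma B.3 (Lovász and Vempala [18, Section 5]).** Let a real random variable $X$ have a log-concave density with standard deviation $s>0$. Then:

(a) $\mathbb P(X\ge\mathbb EX)\ge1/e$ and $\mathbb P(X\le\mathbb EX)\ge1/e$;

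(b) the density is at most $1/s$;

(c) $\mathbb P(|X-\mathbb EX|>\lambda s)\le e^{1-\lambda}$ for all $\lambda>0$.

Marginals of log-concave densities are log-concave. The lemma therefore applies to $z^\top\theta$ under $p_t$ whenever $z\neq0$.

## C Proof of Theorem 2

### C.1 Main Proof of Theorem 2

The actions will lie on a paraboloid, so that choosing a list amounts to guessing a hidden point with $K$ attempts. The adversary periodically reveals one more binary digit of each coordinate and magnifies the picture.

**Parameters.** Put

$$n=q-1,\quad M=\Big\lfloor\frac{d-1}{n}\Big\rfloor,\quad J=\lfloor\log_{1024}T\rfloor,\quad L=\Big\lfloor\frac T{MJ}\Big\rfloor,\quad \Delta=\frac n{\sqrt{Lm}},\quad \rho=\frac{K^{-1/n}}{120}.$$

The condition on $T$ gives $J\ge1$ and $MJ\le T$, so $L\ge T/(2MJ)$. It also gives

$$\big(2^{J+1}\Delta\sqrt M\big)^2\le\frac{8J4^J(nM)^2}{T}\le\frac{32^Jd^2}{T}\le1. \tag{11}$$

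In particular, $\Delta\le1/4$.

**Instance.** Draw $\xi^1,\dots,\xi^M$ independently and uniformly from $[-1,1)^n$, and set

$$\theta^\star=\Big(\frac12,\ \frac{\xi^1}{2\sqrt{nM}},\ \dots,\ \frac{\xi^M}{2\sqrt{nM}},\ 0,\dots,0\Big).$$

Then $\|\theta^\star\|_2\le1$.

For $j\ge0$, partition $[-1,1)^n$ into $2^{jn}$ congruent half-open cubes. Let $c^{s,j}$ be the center of the cube containing $\xi^s$, and put $u^{s,j}=2^j(\xi^s-c^{s,j})$. Given $c^{s,j}$, the vector $u^{s,j}$ is uniform on $[-1,1)^n$.

The action set is a grid $V\subset[-1,1]^n$ such that every point of the cube is within sup-distance $\rho/2$ of $V$. We can take $|V|=\lceil2/\rho\rceil^n\le241^nK$.

Time is divided into epochs $(s,j)$, with $1\le s\le M$ and $0\le j<J$, in lexicographic order. Each lasts $L$ rounds. Any remaining rounds have zero features. In epoch $(s,j)$, the feature vector of $v\in V$ has:

- first coordinate $-\frac{2\Delta}{n}\big(2^jv^\top c^{s,j}+\frac12\|v\|_2^2\big)$;
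- the vector $2^{j+1}\Delta\sqrt{M/n}\;v$ in the coordinates of $\xi^s$;
- zeros elsewhere.

These vectors lie in a space of dimension $q$. Their norms are at most $2^j\Delta\sqrt{9+4M}\le2^{J+1}\Delta\sqrt M\le1$, by (11). The rewards are

$$r(v)=\frac{\Delta}{2n}\big(\|u^{s,j}\|_2^2-\|u^{s,j}-v\|_2^2\big). \tag{12}$$

We state the main estimate in a form that also covers Proposition 1.

**Lemma C.1.** Build this instance for any integers $K\ge2$ and $m\ge1$, allowing several copies of each action. Suppose that every assortment a learner shows during the epochs has two properties:

(a) it contains at most $K$ distinct points of $V$;

(b) if the reward of each point of $V$ changes by at most $x\le1/4$, the KL divergence between the two feedback laws is at most $mx^2/2$.

Then the expected regret, averaged over $\xi$, is at least $cK^{-2/(q-1)}\sqrt{qdT\log T/m}$.

*Proof of Theorem 2.* Property (a) is immediate. For (b), consider one stage of the PL ranking, with choice distribution $p$. If the rewards change by a function $f$ with $|f|\le x$, the divergence at that stage is

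$$\log\mathbb E_pe^f-\mathbb E_pf\le x^2/2,$$

by Hoeffding's lemma. The chain rule over at most $m$ stages gives (b).

Now apply Lemma C.1 and fix a value of $\xi$ whose expected regret is at least the average. This fixes both $\theta^\star$ and the context sequence. ∎

### C.2 Proof of Lemma C.1

Fix a round $t$ in epoch $(s,j)$. Condition on the learner's random seed, on $c^{s,j}$, and on all $\xi^{s'}$ with $s'\ne s$. All contexts through round $t$ are then fixed, and $u=u^{s,j}$ is uniform on $[-1,1)^n$. Let $Y$ be the feedback before round $t$, and let $P_u$ be its law given $u$. The assortment $S_t$ is a function of $Y$.

**Information.** Let $u^{(i)}$ be $u$ with its $i$-th coordinate set to zero. Replacing $u$ by $u^{(i)}$ moves $\xi^s_i$ by at most $2^{-j}$. This changes each reward in epoch $(s,j')$, for $j'\le j$, by at most $2^{j'-j}\Delta/n$. It changes no reward in the other earlier epochs. By (b) and the chain rule,

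$$\mathrm{KL}(P_u\,\|\,P_{u^{(i)}})\le\sum_{j'\le j}\frac{Lm}{2}\,4^{j'-j}\frac{\Delta^2}{n^2}\le\frac23.$$

The coordinates of $u$ are independent, and $P_{u^{(i)}}$ depends only on $u_{-i}$. The mutual information therefore satisfies

$$I(u;Y)\le\sum_{i=1}^nI(u_i;Y\mid u_{-i})\le\sum_{i=1}^n\mathbb E\,\mathrm{KL}(P_u\,\|\,P_{u^{(i)}})\le\frac{2n}{3}.$$

**Covering.** Let $E$ be the event that some $v\in S_t$ has $\|u-v\|_2\le\rho\sqrt n$. A ball of this radius has volume at most $(\sqrt{2\pi e}\,\rho)^n$. If $u$ and $Y$ were independent, (a) would bound the probability of $E$ by

$$K\big(\sqrt{2\pi e}\,\rho/2\big)^n\le e^{-4n}.$$

Data processing, applied to the indicator of $E$, gives $4n\,\mathbb P(E)\le I(u;Y)+\log2$. Hence $\mathbb P(E)\le1/2$.

**Regret.** Some point of $V$ is within Euclidean distance $\rho\sqrt n/2$ of $u$. Outside $E$, (12) therefore shows that round $t$ has regret at least $3\Delta\rho^2/8$. Summing over the $MJL$ rounds in the epochs gives

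$$\mathbb E[\mathrm{Reg}_T]\ge\frac3{16}\rho^2\,nMJ\sqrt{\frac Lm}\ge\frac3{16}\rho^2\sqrt{\frac{n^2MJT}{2m}}.$$

The lemma follows from $n\ge q/2$, $nM\ge d/4$, $J\ge c\log T$ and the value of $\rho$. ∎

## D Additional Discussion: The Greedy Uncertainty Rule

The rule of [1, Appendix G.1] starts from the estimated best action $\hat a$. Using its own estimate $\hat\theta$ and a positive definite matrix $H_t$, it gives each action the score

$$\omega(a)=\dot\mu\big((\phi(a)-\phi(\hat a))^\top\hat\theta\big)\,\|\phi(a)-\phi(\hat a)\|_{H_t^{-1}}^2.$$

It adds the highest-scoring remaining action as long as the average score does not decrease and fewer than $K$ actions have been chosen.

*Proof of Proposition 1.* Build the instance of Appendix C with $q=d$ and with its parameters $(K,m)$ set to $(2,8)$. Replace every action by $K$ copies, where $K$ is the rule's actual budget. Order the actions so that copies are consecutive.

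During the epochs, $\omega(\hat a)=0$ and the maximum score $\omega_{\max}$ is positive. After $i$ copies of the first maximizer have been added, the average score is $i\omega_{\max}/(i+1)$, which increases with $i$. The rule therefore shows $\hat a$ and $K-1$ copies of one other point. In any remaining rounds all scores are zero, and it again fills every slot. Property (a) of Lemma C.1 holds with two distinct points.

Now change the reward of each point by at most $x\le1/4$. The PL law is invariant under a common shift. We may therefore assume that, within $S_t$, only the reward of $\hat a$ changes, by some $y$ with $|y|\le2x$. The ranking is a function of the exponential clocks, so the divergence between the two ranking laws is at most

$$\mathrm{KL}\big(\mathrm{Exp}(\lambda)\,\|\,\mathrm{Exp}(\lambda e^y)\big)=e^y-1-y\le y^2\le4x^2.$$

This is property (b) with $m=8$. Lemma C.1 gives regret at least $c\,d\sqrt{T\log T}$. ∎

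Take $B=1$, $d=K^2$, $T=d^4$ and failure probability $1/T$. These values meet the hypotheses of Theorem G.1 in [1], which would give expected regret $\tilde O(d\sqrt{T/K}+d^2)$. This contradicts Proposition 1 as $K\to\infty$.

The step of their argument that we cannot justify lies in the rank-breaking confidence bound, their Proposition D.1. Its martingale argument treats the predictions for all pairs of a round as known before that round's ranking. Those predictions are in fact updated using other pairs from the same ranking. Our counterexample does not concern their suboptimality theorem for the PL loss.
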